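\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\aL}{\mathcal{A}}
\newcommand{\Race}{\mathsf{Race}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\Coin}{\mathsf{Coin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE Online Markov decision processes with exact planning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
In an \emph{online Markov decision process} (MDP), the reward function changes arbitrarily over time. A natural approach to large state spaces is to maintain the optimal value function of the past rewards and derive the policy from it. We determine what this approach can achieve. Suppose that an exact planner reports optimal values, and that the agent consults it at $q$ states per step. For two actions, horizon $H\le q$ and $T$ episodes, we show that the minimax regret over all state spaces is $\min\{T,\,2^{\tilde\Theta(H/\log q)}\sqrt T\}$, up to factors polynomial in $H$. The total work needed to learn is therefore $2^{\tilde\Theta(\sqrt H)}$. The same complexity holds without a planner when the optimal value functions are linear in known features, although a fixed reward then requires only polynomially many queries. In continuing MDPs that restart about once every $\tau$ steps, the budget determines the exponent of the regret, which is $1-\tilde\Theta((\log q)/\tau)$ for $\tau\le q\le 2^\tau$.

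\section{Introduction}

When the reward function of a \emph{Markov decision process} (MDP) is fixed, the optimal value function contains all that the agent needs. It is enough to compare the optimal values of the actions at the current state. For this reason, many methods for large MDPs consist of approximating this one function.

In an \emph{online MDP}, the environment chooses a new reward function in every round and reveals it after the agent has acted. The agent is judged by its \emph{regret} against the best fixed policy in hindsight. \citet{EKM09} obtained regret $O(\sqrt T)$ after $T$ rounds by running an expert algorithm at each state. Later algorithms solve a perturbed planning problem \citep{YMS09} or optimize over occupancy measures \citep{ZN13,DGS14}. All of them process the entire state space. More recent algorithms avoid this in linear MDPs \citep{LWZ24,LWZ26}, where the action values of \emph{every} policy are linear in known features.

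\citet{MZS15} proposed to reach large state spaces through value function approximation. Their analysis bounds the distance between the agent's value function and the optimal value function of the running average of the rewards, within a set of smooth policies. They further suggested that any stochastic iteration that tracks this function should yield an online MDP algorithm, and they named value iteration as a candidate. This raises a basic question: \emph{if the optimal value functions of the past rewards are available, how hard is it to achieve small regret?}

Two earlier results frame the question. If the optimal value function is linear in known features, a fixed reward can be optimized with polynomially many simulator calls when the number of actions is constant \citep{WAJ21}. On the other hand, an oracle for the best of $N$ experts reduces the cost of online learning only to $\tilde\Theta(\sqrt N)$ \citep{HK16}. For the paths of a binary tree of depth $H$, this is about $2^{H/2}$. A value function says more than such an oracle, because it solves the offline problem from every state.

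We show that the answer lies strictly between polynomial and exponential. With $q$ planner queries per step, the price of changing rewards is a factor $2^{\tilde\Theta(H/\log q)}$ in the regret, so the total work is $2^{\tilde\Theta(\sqrt H)}$. The upper bound holds for arbitrary stochastic transitions and uses only the optimal values of the current average reward. The lower bound holds even if the planner solves every linear combination of the past rewards. It also has a form with no planner in it, where the optimal value function of every running average is known and constant on each layer.

Section~2 defines the problem. Section~3 presents the algorithm, the upper and lower bounds, and their consequence for linear function approximation. Section~4 treats continuing MDPs. Section~5 relates the results to earlier work, and Section~6 concludes. The proofs are in the appendix.

\section{Problem definition and preliminaries}

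This section specifies the episodic problem and how the agent accesses it.

\subsection{Online Markov decision process}

An instance consists of the following objects.
\begin{itemize}
\item A state space $S=S_1\cup\dots\cup S_H$, divided into $H$ layers. It is finite, but none of our bounds depends on its size.
\item The action space $A=\{0,1\}$. Larger action spaces are discussed in Section~3.2.
\item An initial distribution $\nu$ on $S_1$ and transition probabilities $p(s'|s,a)$ from each layer to the next, both known to the agent. Layer $H$ leads to a terminal state.
\item Reward functions $r_1,\dots,r_T:S\times A\to[0,1]$, fixed in advance.
\end{itemize}
In round $t$, the agent runs one episode $s_{t,1},a_{t,1},\dots,s_{t,H},a_{t,H}$, after which $r_t$ becomes accessible. Let $J_r(\pi)$ be the expected return of policy $\pi$ under reward function $r$. The regret of an algorithm $\aL$ is
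\[
L_{\aL}(T)=\max_\pi\sum_{t=1}^T J_{r_t}(\pi)-\bE\left[\sum_{t=1}^T\sum_{h=1}^H r_t(s_{t,h},a_{t,h})\right].
\]

\subsection{Preliminaries}

For a function $V$ on states, write $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$ and $\nu V=\sum_s\nu(s)V(s)$. The optimal value functions of a real-valued reward function $r$ are defined by
\[
Q^*_r=r+pV^*_r,\qquad V^*_r(s)=\max_a Q^*_r(s,a),
\]
with value zero at the terminal state. Let $R_t=r_1+\dots+r_t$ and $\hat r_t=R_t/t$. The \emph{gap function} after round $t$ is
\[
g_t(s,a)=V^*_{R_t}(s)-Q^*_{R_t}(s,a)=t\left(V^*_{\hat r_t}(s)-Q^*_{\hat r_t}(s,a)\right),\qquad g_0=0.
\]
It satisfies $\min_a g_t(s,a)=0$ at every state.

A reward function on a large state space cannot be read in full. We therefore count the states that the agent examines. A \emph{query} in round $t$ names any state $s$ and returns
\begin{itemize}
\item the past rewards $r_1(s,\cdot),\dots,r_{t-1}(s,\cdot)$, and
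\item the values $Q^*_r(s,\cdot)$ for \emph{all} linear combinations $r$ of $r_1,\dots,r_{t-1}$.
\end{itemize}
The agent learns about the rewards only through queries. An algorithm has \emph{budget} $q\ge1$ if, on every instance and conditionally on any history, it makes at most $q$ queries in expectation between observing a state and choosing an action. Its computation and memory are not restricted. Its \emph{work} over $T$ rounds is $qHT$.

For example, a Gibbs policy applied to $Q^*_{\hat r_{t-1}}$ has budget one, whatever its temperature schedule.

\section{Online MDPs with exact planning}

We first give an algorithm that trades queries against regret. We then show that its trade-off is nearly the best possible.

\subsection{Algorithm}

Optimal values describe the best continuation from a state. They do not show whether there are many good continuations or only one, and this matters when rewards change. Entropy regularization supplies the missing information, but computing it appears to require a search over the full horizon. Our approach is to lower the temperature sharply after every $k$ layers. A search of depth $k$ then accounts for almost all of the correction, and the remainder is needed only with small probability.

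Fix an integer $k\ge1$ and a number $\kappa>0$. Split the layers into $m=\lceil H/k\rceil$ consecutive \emph{blocks} of $k$ layers, the last one possibly shorter. Set
\[
\Lambda=9k^2,\qquad \kappa_i=\kappa\Lambda^{m-i},\qquad B_i=k\kappa_i,
\]
and write $\kappa(s)=\kappa_i$ for $s$ in block $i$. For $y\in\mathbb R^2$, the soft minimum and its gradient are
\[
M_\kappa(y)=-\kappa\ln\frac{e^{-y_0/\kappa}+e^{-y_1/\kappa}}{2},\qquad
G_\kappa(y)_a=\frac{e^{-y_a/\kappa}}{e^{-y_0/\kappa}+e^{-y_1/\kappa}}.
\]
Note that $\min_a y_a\le M_\kappa(y)\le\min_a y_a+\kappa\ln2$. Given a gap function $g$, define a correction $W$, equal to zero at the terminal state, and a policy $\pi$ by
\begin{equation}\label{eq:policy}
W(s)=M_{\kappa(s)}\big((g+pW)(s,\cdot)\big),\qquad
\pi(\cdot|s)=G_{\kappa(s)}\big((g+pW)(s,\cdot)\big).
\end{equation}

The algorithm samples from $\pi$ without computing $W$. A \emph{coin} is a randomized procedure that returns heads or tails. To \emph{test a coin at rate $\lambda$}, flip it a Poisson$(\lambda)$ number of times. The test is passed if no flip is heads. If heads has probability $v$, this happens with probability $e^{-\lambda v}$.

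The \emph{exit layer} of a block is the layer that follows it, or the terminal state for block $m$. Block $i$ has five procedures, and every call uses fresh randomness. The first two search within the block.
\begin{itemize}
\item $\Race_i(s,z)$, for $z\in[0,1]$. Query $s$. Repeat the following trial until one action has $k$ more points than the other, and return that action. Choose $a$ uniformly. Test at rate $z$ the coin that draws $s'\sim p(\cdot|s,a)$ and shows heads with probability $\Est_i(s')/B_i$. If the test is passed, give $a$ a point with probability $e^{-g(s,a)/B_i}$.
\item $\Est_i(s)$. If $s$ is in the exit layer, return $0$. Otherwise draw $z$ uniformly from $[0,1]$, let $a=\Race_i(s,z)$, draw $s'\sim p(\cdot|s,a)$, and return $M_{\kappa_i}(g(s,\cdot))+\Est_i(s')$.
\end{itemize}
The other three account for the later blocks.
\begin{itemize}
\item $\Act_i(s,u)$, for $u\in[0,1]$. Propose $a=\Race_i(s,1)$. Test at rate $k/\Lambda$ the coin that draws $s'\sim p(\cdot|s,a)$ and returns $\Exit_i(s',u)$. Return $a$ if the test is passed, and start again otherwise.
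\item $\Exit_i(s,u)$. Draw $z$ uniformly from $[0,1]$. If $z>u$ or $i=m$, return tails. Otherwise simulate the MDP from $s$, choosing actions by $\Act_i(\cdot,z)$, until the state $s''$ is in the exit layer. Return $\Coin_{i+1}(s'')$.
\item $\Coin_i(s)$, for $s$ in the first layer of block $i$. Let $Y=\Est_i(s)$. Return heads with probability $Y/B_i$, return $\Exit_i(s,1)$ with probability $1/\Lambda$, and return tails with the remaining probability.
\end{itemize}
The \emph{online MDP algorithm with block cooling} (OMDP-BC) proceeds as follows.
\begin{itemize}
\item For $t=1,\dots,T$ and $h=1,\dots,H$:
\begin{enumerate}
\item Observe $s_{t,h}$, and let $i$ be its block.
\item Take the action $\Act_i(s_{t,h},1)$, computed with $g=g_{t-1}$.
\end{enumerate}
\end{itemize}
From each query it uses only the two numbers $Q^*_{\hat r_{t-1}}(s,\cdot)$. It uses $p$ only to sample successors of states that it has already seen.

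\subsection{Regret analysis}

The following two theorems are our main result.

\begin{theorem}\label{thm:upper}
Let $1\le k\le H$ and $\kappa=\frac H2\sqrt{T/\Lambda^{m-1}}$. Then OMDP-BC has budget $(3k)^{2k}$, and on every instance
\[
L_{\mathrm{OMDP\text{-}BC}}(T)\le kH\sqrt{\Lambda^{m-1}T}\le kH\,(3k)^{H/k}\sqrt T.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\ell=\lceil\log_2(64qH^2)\rceil$ and $n=\lfloor(H-1)/\ell\rfloor$. For every $T$ and every algorithm $\aL$ with budget $q$, there is an instance with deterministic transitions and a random initial state on which
\[
L_{\aL}(T)\ge\frac1{48}\min\left\{T,\sqrt{2^nT}\right\}.
\]
\end{theorem}

\begin{remark}
For $\max\{9,H\}\le q\le2^H$, take the largest $k$ with $(3k)^{2k}\le q$. For large $T$, the factor that multiplies $\sqrt T$ in the minimax regret lies, up to constants, between
\[
2^{\Omega(H/\log q)}\qquad\text{and}\qquad H^2\,2^{O(H(\log\log q)^2/\log q)}.
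\]
For a larger action space, choose each action one bit at a time. One query at $s$ determines the optimal values of all the intermediate choices. Theorem~\ref{thm:upper} therefore holds with $H\lceil\log_2|A|\rceil$ in place of $H$.
\end{remark}

\begin{corollary}\label{cor:work}
For $0<\varepsilon<1/48$ and large $H$, the least work with which an algorithm can guarantee $L_\aL(T)\le\varepsilon T$ lies between $2^{\Omega(\sqrt H)}\varepsilon^{-2}$ and $2^{O(\sqrt H\log H)}\varepsilon^{-2}$.
\end{corollary}

\begin{proof}
For the upper bound, take $k=\lceil\sqrt H\rceil$. For the lower bound, Theorem~\ref{thm:lower} forces $T\ge2^n/(48\varepsilon)^2$. Moreover $q\ge2^\ell/(128H^2)$ and $\ell+n\ge2\sqrt{H-1}-1$.
\end{proof}

Theorem~\ref{thm:upper} separates into a statement about the policy \eqref{eq:policy} and a statement about the sampler. They are proved in Appendices~\ref{app:regret} and~\ref{app:sampler}.

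\begin{lemma}\label{lem:regret}
Let $\pi_t$ be the policy \eqref{eq:policy} for $g=g_{t-1}$. For every $\kappa>0$,
\[
\max_\pi\sum_{t=1}^TJ_{r_t}(\pi)-\sum_{t=1}^TJ_{r_t}(\pi_t)\le k\kappa\Lambda^{m-1}+\frac{kH^2T}{4\kappa}.
\]
\end{lemma}

\begin{lemma}\label{lem:sampler}
Let $g$ be any function with $\min_ag(s,a)=0$ for all $s$. For $s$ in block $i$, the output of $\Act_i(s,1)$ has exactly the distribution $\pi(\cdot|s)$ in \eqref{eq:policy}. In expectation, the call makes at most $2(8k^2)^{k-1}$ queries and samples $O((8k^2)^k)$ transitions.
\end{lemma}

Substituting the value of $\kappa$ gives Theorem~\ref{thm:upper}. The cost in Lemma~\ref{lem:sampler} does not depend on $H$ or $T$.

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The idea is to double the duration of a hard instance by adding $\ell$ layers. These layers lead to $2^\ell$ subtrees. All but one of them run the hard instance and then stop paying. Meanwhile, the remaining subtree pays exactly what the best path in the others pays, so it changes no optimal value except in its immediate neighborhood. Once the others have stopped, it runs the hard instance again.

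\subsection{OMDP-BC algorithm with approximation}

We now remove the planner and assume instead that linear approximation is exact for the functions to be tracked.

\begin{assumption}\label{ass:linear}
There are features $\phi:S\to\mathbb R^d$ with $\|\phi(s)\|_2\le1$ and a known constant $C_\theta$ such that, for every $t$, we have $V^*_{\hat r_t}=\theta_t^\top\phi$ for some $\theta_t$ with $\|\theta_t\|_2\le C_\theta$.
\end{assumption}

A \emph{simulator query} at $s$ returns only $\phi(s)$, the past rewards at $s$, and a sampled successor for each action. In this subsection, budget and work refer to such queries.

We use the following result of \citet{WAJ21} on their TensorPlan algorithm. Suppose that a fixed reward function with values in $[0,1]$ has an optimal value function of the above form. Then, for any $\delta>0$ and any initial state, TensorPlan runs an episode whose expected return is within $\delta$ of optimal. It makes at most $\mathrm{poly}((dH/\delta)^{|A|},C_\theta)$ simulator calls. For two actions and a fixed reward, the query complexity is thus polynomial. This fails when the rewards change.

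\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:linear}, the following hold.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, there are $T$ and an algorithm that guarantees $L_\aL(T)\le\varepsilon T$ with work $2^{O(\sqrt H\log H)}\,\mathrm{poly}(d,C_\theta,1/\varepsilon)$.
\item[(b)] The bound of Theorem~\ref{thm:lower} holds with $96$ in place of $48$. This is so even if $d=1$, $C_\theta=H$, and the agent knows that $V^*_{\hat r_t}(s)=(H-h+1)/2$ for all $t$, $h$ and $s\in S_h$. In particular, any $\varepsilon<1/96$ requires work $2^{\Omega(\sqrt H)}\varepsilon^{-2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. In the instances of part (b), the offline problem is trivial at all times: maximizing the immediate reward $\hat r_t(s,a)$ is optimal for $\hat r_t$.

\section{Online MDPs with restarts}

We turn to the continuing protocol of \citet{EKM09} and \citet{MZS15}. There is a single trajectory, started from $\nu$, and the reward function changes after every step. Here $T$ counts steps, and regret is measured against the best stationary policy.

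Let $\tau\ge1$ and $\gamma=e^{-1/\tau}$. An \emph{MDP with restarts} has an arbitrary kernel $p$, which need not be layered. At each step, the state moves according to $p$ with probability $\gamma$. Otherwise it is redrawn from $\nu$, and the agent is told so. Every policy then contracts the $L_1$ distance between state distributions by the factor $e^{-1/\tau}$, which is the usual mixing assumption.

Queries return the solutions of $Q^*_r=r+\gamma pV^*_r$ and $V^*_r=\max_aQ^*_r$. These also solve the average-reward optimality equations, with optimal average reward $(1-\gamma)\nu V^*_r$. In this setting, the budget affects the exponent of $T$.

\begin{theorem}\label{thm:restart}
For MDPs with restarts, the following hold.
\begin{enumerate}
\item[(a)] For all integers $k\ge1$ and $T\ge3$, there is an algorithm with budget $(3k)^{2k}$ and
\[
L_\aL(T)\le5(k+\tau\ln T)\sqrt{k(\tau+1)}\;T^{1-\alpha},\qquad
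\alpha=\frac1{2+2\tau\ln(3k)/k}.
\]
\item[(b)] Suppose that $\ell=\lceil\log_2(8q\tau)\rceil\le\tau$ and $T\ge4(1+\ell\log_2T)$. For every algorithm with budget $q$, there is an instance on which
\[
L_\aL(T)\ge\tfrac18\,T^{1-3\ell/\tau}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:restart}. For large $\tau$ and $\tau\le q\le2^\tau$, the minimax exponent thus falls short of one by at least $\Omega\big(\log q/(\tau(\log\log q)^2)\big)$ and at most $O((\log q)/\tau)$. In particular, a guarantee of order $T^{0.99}$ that is uniform over state spaces requires $2^{\Omega(\tau)}$ queries per step.

\section{Comparison with previous works}

\begin{itemize}
\item \emph{Value tracking methods} \citep{MZS15}. Our query model supplies, for free and without error, the function that value iteration would track. Theorem~\ref{thm:restart}(b) shows that a Gibbs policy applied to it has worst-case regret at least $T^{1-O((\log\tau)/\tau)}$, for any temperature schedule. We compare with all policies, whereas the theorems of \citet{MZS15} concern a restricted set.

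\item \emph{Policy evaluation and perturbation methods} \citep{EKM09,KV05,YMS09}. These obtain information that our queries do not provide. The expert method evaluates the agent's \emph{own} past policies. It reads these values at the current state only, and has regret $\mathrm{poly}(\tau)\sqrt T$. Perturbation methods plan for rewards outside the span of the past rewards. Our lower bounds show that optimal values of the observed rewards cannot replace either kind of information at polynomial cost.

\item \emph{Online learning with offline oracles} \citep{HK16,AHR26}. The closest result is that of \citet{HK16}, whose model inspired ours. On a binary tree, their algorithm needs about $2^{H/2}\varepsilon^{-2}$ time. Corollary~\ref{cor:work} shows that optimal values at all states reduce the exponent to $\tilde\Theta(\sqrt H)$, also for stochastic transitions. \citet{AHR26} study trade-offs between regret and oracle calls in online classification. Hiding a rare subtree at each of several scales is similar in spirit to the lower bound of \citet{S85} for estimating the size of a tree.

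\item \emph{Planning in large MDPs} \citep{KMN02,WAJ21}. For a fixed reward and two actions, the query complexity is exponential in $H$ in general, and polynomial when the optimal value function is linear. To our knowledge, for changing rewards under Assumption~\ref{ass:linear}, neither a subexponential upper bound nor a superpolynomial lower bound was known.

\item \emph{Regularized planning and exact sampling.} Entropy weights that depend on depth go back to \citet{HGPS10}; see \citet{NJG17} for MDPs. Lemma~\ref{lem:regret} is the standard potential argument \citep{CL06}. \citet{GDM19} and \citet{MRZ25} estimate regularized values at a cost independent of the state space. The Poisson test appears in \citet{BPR06}, and exact sampling of Gibbs distributions from coins in \citet{DHKN17}. Exact samplers based on a recursion that dies out appear in \citet{AJ22}. What we add is the combination of optimal gaps with blockwise temperatures, which makes the cost depend only on the block length.
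\end{itemize}

\section{Conclusion and future work}

With exact planning for the past rewards, online MDPs can be learned with work $2^{\tilde\Theta(\sqrt H)}$, and no less in the worst case. The same is true under exact linear approximation of the optimal value functions. A polynomial method for large online MDPs must therefore rely on more than these functions.

Several questions remain. The exponents in Corollary~\ref{cor:work} differ by a factor $\log H$. Theorem~\ref{thm:linear}(a) bounds queries and not running time, because it relies on TensorPlan. Finally, Theorem~\ref{thm:restart}(b) applies to the class of all uniformly mixing MDPs, but Theorem~\ref{thm:restart}(a) uses observed restarts. We do not know whether mixing alone allows the same exponent.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $W_t$ be the correction \eqref{eq:policy} for $g=g_t$. Every state has an action with zero gap, so each layer adds at most $\kappa(s)\ln2$ to the maximum of $W_t$. Since $\Lambda\ge9$,
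\begin{equation}\label{eq:Wbound}
0\le W_t\le k\ln2\sum_{i=1}^m\kappa_i\le k\kappa\Lambda^{m-1}.
\end{equation}
Set $U_t=V^*_{R_t}-W_t$, so that $U_0=0$. We have $(R_t+pU_t)(s,a)=V^*_{R_t}(s)-(g_t+pW_t)(s,a)$. Hence
\[
U_t(s)=\kappa(s)\ln\left(\frac12\sum_ae^{(R_t+pU_t)(s,a)/\kappa(s)}\right),\qquad
\pi_{t+1}(a|s)\propto e^{(R_t+pU_t)(s,a)/\kappa(s)}.
\]
The increment $D_t=U_t-U_{t-1}$ therefore satisfies
\begin{equation}\label{eq:increment}
D_t(s)=\kappa(s)\ln\sum_a\pi_t(a|s)\,e^{(r_t+pD_t)(s,a)/\kappa(s)}.
\end{equation}
By backward induction, both $r_t+pD_t$ and $D_t$ lie in $[0,H-h+1]$ on layer $h$. Hoeffding's lemma applied to \eqref{eq:increment} gives
\[
D_t(s)\le\sum_a\pi_t(a|s)(r_t+pD_t)(s,a)+\frac{H^2}{8\kappa(s)}.
\]
The inverse temperatures of the $H$ layers sum to at most $2k/\kappa$. Unrolling the inequality yields $\nu D_t\le J_{r_t}(\pi_t)+kH^2/(4\kappa)$. Summing over $t$ and using \eqref{eq:Wbound}, we obtain
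\[
\nu V^*_{R_T}-k\kappa\Lambda^{m-1}\le\nu U_T\le\sum_{t=1}^TJ_{r_t}(\pi_t)+\frac{kH^2T}{4\kappa}.
\]
Since $\nu V^*_{R_T}=\max_\pi\sum_tJ_{r_t}(\pi)$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

Fix a block $i$. For $u\in[0,1]$, define $W^u$ and $\pi^u$ on this block by the recursion \eqref{eq:policy}, started from $W^u=uW$ on the exit layer. Then $W^1=W$ and $\pi^1=\pi$, while $W^0$ ignores the later blocks.

To bound costs, we use Wald's identity in the following form. Each subcall uses fresh randomness, and whether it is made is decided beforehand. So the expected total cost of the subcalls is at most their expected number times the largest expected cost of one.

\paragraph{Within the block.}
The output of $\Est_i$ is a sum of at most $k$ terms in $[0,\kappa_i\ln2]$, so it lies in $[0,B_i\ln2]$. As $\ln2+1/\Lambda<1$, all probabilities in the procedures are well defined. We show by backward induction over the layers that
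\begin{equation}\label{eq:within}
\Race_i(s,z)\sim G_{\kappa_i}\big((g+z\,pW^0)(s,\cdot)\big),\qquad\bE[\Est_i(s)]=W^0(s).
\end{equation}
The second claim holds on the exit layer. Suppose that it holds on the layer after $s$. A trial of the race that chooses $a$ awards a point with probability
\[
x_a=\exp\big(-(g+z\,pW^0)(s,a)/B_i\big).
\]
Observed at the trials that award a point, the score difference is a simple random walk with odds $x_1:x_0$, stopped at $\pm k$. By the gambler's ruin formula, action $a$ wins with probability $x_a^k/(x_0^k+x_1^k)$. Since $B_i=k\kappa_i$, this is the first claim. The second follows from the identity
\[
M_{\kappa_i}(y+y')=M_{\kappa_i}(y)+\int_0^1\big\langle G_{\kappa_i}(y+zy'),y'\big\rangle\,\mathrm dz
\]
with $y=g(s,\cdot)$ and $y'=pW^0(s,\cdot)$.

The expected duration of the walk is $k\tanh(k\omega)/\tanh\omega\le k^2$, where $e^{2\omega}=x_1/x_0$. It equals $k^2$ if $\omega=0$. An action with zero gap has $x_a\ge1/e$, so a trial awards a point with probability at least $1/(2e)$. A trial makes $z\le1$ flips in expectation. Thus a race makes at most $2ek^2$ calls to $\Est_i$ in expectation.

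Let $c_j$ be the largest expected number of queries of $\Race_i$ or $\Est_i$ when $j$ layers of the block remain. The procedure $\Est_i$ reuses the query made by its race. Hence $c_1=1$ and $c_j\le1+(2ek^2+1)c_{j-1}$. Both procedures therefore make at most $C=(8k^2)^{k-1}$ queries in expectation.

\paragraph{Across blocks.}
Differentiating the recursion in $u$ gives $\partial_uW^u(s)=\sum_a\pi^u(a|s)\,p(\partial_uW^u)(s,a)$, with $\partial_uW^u=W$ on the exit layer. Let $s''$ denote the state reached in that layer. Then
\begin{equation}\label{eq:interp}
W^u(s)-W^0(s)=\int_0^u\bE_{\pi^z}\big[W(s'')\,\big|\,s\big]\,\mathrm dz.
\end{equation}
We claim that
\[
\Act_i(s,u)\sim\pi^u(\cdot|s),\qquad\bP(\Coin_i(s)=\text{heads})=W(s)/B_i,
\]
and that each of these calls makes at most $2C$ queries in expectation. We use backward induction over all $H$ layers, treating $\Act$ before $\Coin$ within a layer. Every call to $\Act$ or $\Coin$ that they make through $\Exit$ comes earlier in this order.

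By the induction hypothesis, \eqref{eq:interp} and $B_i=\Lambda B_{i+1}$, each such call $\Exit_i(s',u)$ returns heads with probability
\[
\Lambda\big(W^u(s')-W^0(s')\big)/B_i.
\]
This is also true for $i=m$, where $W^u=W^0$. The call makes at most $(k+1)2C\le4kC$ queries in expectation.

Consequently, $\Act_i(s,u)$ accepts a proposal $a$ with probability
\[
\exp\big(-p(W^u-W^0)(s,a)/\kappa_i\big).
\]
By \eqref{eq:within}, the proposal has distribution $\pi^0(\cdot|s)$, so the accepted action has distribution $\pi^u(\cdot|s)$. A test at rate $k/\Lambda$ is passed with probability at least $e^{-k/\Lambda}\ge e^{-1/9}$. The expected number of queries is therefore at most
\[
e^{1/9}\left(C+\frac k\Lambda\cdot4kC\right)=e^{1/9}\cdot\frac{13}9\,C<2C.
\]
Similarly, $\Coin_i(s)$ returns heads with probability $W^0(s)/B_i+(W^1(s)-W^0(s))/B_i=W(s)/B_i$. It makes at most $C+4kC/\Lambda<2C$ queries in expectation. This completes the induction.

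Finally, charge each sampled transition to the race in which it is drawn, or to the race that produced its action. Each race makes one query and is charged $O(k^2)$ transitions in expectation. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If $2^n>T$, decrease $n$ to $\lfloor\log_2T\rfloor$. Let $N=2^n$, $K=\lfloor T/N\rfloor$ and $\eta=1/(6\sqrt K)$. We construct a random instance on which the expected regret is at least $N\sqrt K/24\ge\sqrt{NT/2}/24$. This proves the theorem, because either $n$ was not decreased or $N>T/2$.

\paragraph{The MDP.}
A state consists of a \emph{context} $x\in\{1,\dots,X\}$, where $X=\lceil16qHT\rceil$, and the string of actions taken so far. The context is drawn uniformly at the start of the episode. The first $n\ell$ actions form $n$ \emph{words} $w_1,\dots,w_n\in\{0,1\}^\ell$. The states reached after these actions are called \emph{leaves}. Rewards are zero at all other states.

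For every context $x$ and every binary string $c$ of length less than $n$, draw an independent uniform \emph{key} $\sigma_{x,c}\in\{0,1\}^\ell$. The \emph{label} $b=b_1\cdots b_n$ of a leaf is defined by
\[
b_i=\mathbf 1\{w_i=\sigma_{x,b_1\cdots b_{i-1}}\}.
\]
We read labels as integers in $\{0,\dots,N-1\}$, with the most significant bit first.

\paragraph{The rewards.}
The first $NK$ rounds form \emph{phases} $j=0,\dots,N-1$ of $K$ rounds each. Later rewards are zero. Draw independent uniform bits $\beta_{x,j}$. For round $t$ in phase $j$, independently let $\xi_{x,t}=\beta_{x,j}$ with probability $\frac12+\eta$, and $\xi_{x,t}=1-\beta_{x,j}$ otherwise. At a leaf $s$ with context $x$ and label $b$, set
\begin{equation}\label{eq:hard}
r_t(s,a)=\begin{cases}
0&\text{if }b<j,\\
\mathbf 1\{a=\xi_{x,t}\}&\text{if }b=j,\\
\mathbf 1\{\beta_{x,j}=\xi_{x,t}\}&\text{if }b>j.
\end{cases}
\end{equation}
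The policy that reaches label $N-1$ and then plays $\beta_{x,N-1}$ earns $\frac12+\eta$ in expectation in each of the $NK$ rounds.

Say that the agent \emph{succeeds} in a round of phase $j$ if it reaches a label above $j$, or reaches label $j$ and plays $\beta_{x,j}$. Given $\beta_{x,j}$, the bit $\xi_{x,t}$ is independent of the agent's actions in round $t$. Its expected reward is thus $\frac12+\eta$ on success, and at most $\frac12-\eta$ otherwise. We show that each round is a success with probability at most $7/8$. The expected regret is then at least $NK\cdot2\eta/8=N\sqrt K/24$.

\paragraph{What the planner reveals.}
Fix a round $t$ in phase $j=j_1\cdots j_n$, and a context $x$. For each $i$ with $j_i=0$, call $\sigma_{x,j_1\cdots j_{i-1}}$ the \emph{hidden key} of word $i$. A label exceeds $j$ exactly when a hidden key is matched in its computation.

Define \emph{masked} labels in context $x$ by the same rule as before, except that hidden keys never match. All masked labels are at most $j$. Define the masked rewards of rounds $1,\dots,t-1$ by \eqref{eq:hard} with these labels, leaving other contexts unchanged. They do not involve the hidden keys. They depend on $\beta_{x,j}$ only through the fewer than $K$ bits $\xi_{x,u}$ with $u<t$ in phase $j$.

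A state of context $x$ is \emph{exposed} if, for some $i$ with $j_i=0$, it contains the first $\ell-1$ actions of word $i$ and these agree with the hidden key of that word.

\begin{proposition}\label{prop:mask}
In round $t$, a query at a state that is not exposed has the same answer under the true and the masked rewards.
\end{proposition}

\begin{proof}
This is clear in other contexts and beyond the leaves. In context $x$, give a leaf with label $b$, together with an action $a'$, the \emph{type} $(b,a')$ if $b\le j$, and the type $(j,\beta_{x,j})$ if $b>j$. By \eqref{eq:hard}, the type determines the rewards in all rounds before $t$. Transitions are deterministic, so $Q^*_r(s,a)$ is the maximum of $r$ over the leaf--action pairs reachable through $(s,a)$. It suffices to show that both labelings give the same set of reachable types.

Let $s$ be unexposed. If $s$ or its successor $s'$ under $a$ is a leaf, none of the words of that leaf equals the corresponding hidden key. Its two labels therefore agree.

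Otherwise, the completed words of $s'$ give the same partial label $c$ under both rules, and $c$ is at most the prefix of $j$ of the same length. The next word is incomplete, so it can be completed to miss its key. The reachable true labels are thus all the extensions of $c$ whose next bit lies in some set $E$ with $0\in E$. The reachable masked labels are those among them that are at most $j$.

Suppose that a reachable true label exceeds $j$. Then $c$ is a prefix of $j$, and the next bit of that label is at least the next bit of $j$. So the next bit of $j$ lies in $E$, and $j$ itself is reachable under both rules. The type $(j,\beta_{x,j})$ is therefore present in both cases.
\end{proof}

\paragraph{The probability of success.}
Let $x$ be the context of round $t$. Earlier rounds made at most $qHT$ queries in expectation, and $x$ is independent of them. So context $x$ has been queried before with probability at most $1/16$.

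Condition on $x$ and on a history in which this has not happened. Answers in other contexts do not involve the variables of context $x$. These variables therefore still have their prior distribution, independently of the other contexts.

Run round $t$ a second time, with the same internal randomness and with the masked rewards. The masked rewards belong to a valid instance that is consistent with the history, so this run makes at most $qH$ queries in expectation. The run is independent of the hidden keys, and a fixed state is exposed with probability at most $n2^{1-\ell}$. The probability that the run queries an exposed state or reaches an exposed leaf is thus at most
\[
(qH+1)\,n\,2^{1-\ell}\le4qH^22^{-\ell}\le\frac1{16}.
\]
Outside this event, Proposition~\ref{prop:mask} shows that the two runs coincide and reach a label of at most $j$. Success then requires the masked run to play $\beta_{x,j}$ at its leaf.

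The Kullback--Leibler divergence between Bernoulli$(\frac12+\eta)$ and Bernoulli$(\frac12-\eta)$ is at most $16\eta^2$. By Pinsker's inequality, the laws of the masked run under the two values of $\beta_{x,j}$ are within total variation distance $\sqrt{8K\eta^2}<1/2$. Hence it plays $\beta_{x,j}$ with probability at most $3/4$. In total, the probability of success is at most $\frac1{16}+\frac1{16}+\frac34=\frac78$. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{Part (a).}
Take $k=\lceil\sqrt H\rceil$, $q=(3k)^{2k}$ and $T=\lceil(2kH/\varepsilon)^2\Lambda^{m-1}\rceil$. Then $\kappa\ge1$ in Theorem~\ref{thm:upper}, and the regret with an exact planner is at most $\varepsilon T/2$. We replace the planner at a cost of at most $2\le\varepsilon T/2$ in regret.

Suppose first that a round uses a function $\tilde g$ with $\min_a\tilde g(s,a)=0$ and $|\tilde g-g|\le\zeta=1/(H^3T)$. By Lemma~\ref{lem:sampler}, the agent follows the policy \eqref{eq:policy} for $\tilde g$. The soft minimum is $1$-Lipschitz in the maximum norm, so $g+pW$ changes by at most $H\zeta$. Each action probability then changes by at most $H\zeta/\kappa\le H\zeta$. The expected return changes by at most $H^3\zeta=1/T$.

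To estimate $Q^*_{\hat r_{t-1}}(s,a)$, draw $s'\sim p(\cdot|s,a)$ and run TensorPlan on the remaining layers with reward $\hat r_{t-1}$ and $\delta=\zeta/(4T)$. Add $\hat r_{t-1}(s,a)$ to the return, and average over independent repetitions. Let $\rho=1/(qH^2T)$. By Hoeffding's inequality, $O(H^2\delta^{-2}\log(4/\rho))$ repetitions make both estimates at $s$ accurate to $2\delta$ with probability at least $1-\rho$. The resulting gaps have minimum zero, and on this event they are accurate to $4\delta T=\zeta$. We compute the estimates when $s$ is first queried in a round, and reuse them during that round.

For the analysis, draw the estimates for all states independently in advance. Compare the actual round with one in which the inaccurate estimates are replaced by exact values. The latter loses at most $1/T$, as shown above. It queries at most $qH$ states in expectation, and each new state has an inaccurate estimate with conditional probability at most $\rho$. The two rounds thus differ with probability at most $qH\rho$, which costs at most $qH^2\rho=1/T$. The total additional regret is at most $2$.

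The cost bounds of Lemma~\ref{lem:sampler} hold whether or not the estimates are accurate. The work is therefore $q\cdot\mathrm{poly}(d,H,C_\theta,T,\log q)$, which has the stated form.

\paragraph{Part (b).}
We apply potential-based shaping \citep{NHR99} to the instances of Appendix~\ref{app:lower}. There, every path earns between $0$ and $1$ in each round. Hence $\Delta_t=V^*_{R_t}-V^*_{R_{t-1}}$ and $r_t+p\Delta_t=Q^*_{R_t}-Q^*_{R_{t-1}}$ take values in $[0,1]$. Define
\[
r'_t(s,a)=\frac{1+r_t(s,a)+p\Delta_t(s,a)-\Delta_t(s)}2=\frac{1+g_{t-1}(s,a)-g_t(s,a)}2\in[0,1].
\]
The average of $r'_1,\dots,r'_t$ is $(1-g_t/t)/2$, whose maximum over actions is $1/2$ at every state. Its optimal value on layer $h$ is $(H-h+1)/2$. Assumption~\ref{ass:linear} holds with $\phi(s)=(H-h+1)/H$ and $\theta_t=H/2$.

Along an episode, the rewards $r'_t$ sum to $\frac12\big(H-\Delta_t(s_1)+\sum_hr_t(s_h,a_h)\big)$. So the regret under $r'$ is half of the regret under $r$. Moreover, one query at $s$ for the original rewards determines $r'_1(s,\cdot),\dots,r'_{t-1}(s,\cdot)$. An algorithm for $r'$ thus gives an algorithm for $r$ with the same budget and twice the regret, and Appendix~\ref{app:lower} applies. \qed

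\section{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

\paragraph{Part (a).}
Let $\bar\tau=1/(1-\gamma)\le\tau+1$ and $\Lambda=9k^2$, and set
\[
m=\left\lceil\frac{\alpha\tau\ln T}k\right\rceil,\qquad H=mk,\qquad\kappa=H\sqrt{\frac{\bar\tau T}{k\Lambda^{m-1}}}.
\]
A state that has just been drawn from $\nu$ has \emph{age} one. We treat the ages $1,\dots,H$ as layers. Define $W_t$ and $\pi_{t+1}$ from $g_t$ by \eqref{eq:policy}, with $\gamma p$ in place of $p$ and with $W_t=0$ at age $H+1$. Lemma~\ref{lem:sampler} applies once the missing probability $1-\gamma$ is sent to a chain of dummy states with zero gaps.

If the state at time $t$ has age one, the agent follows $\pi_t$ for $H$ steps or until the next restart. At ages above $H$, it plays action $0$. This algorithm has budget $(3k)^{2k}$.

Define $U_t$ and $D_t$ as in Appendix~\ref{app:regret}. Equations \eqref{eq:Wbound} and \eqref{eq:increment} hold with $\gamma p$ in place of $p$. At age $H+1$, we have $D_t=V^*_{R_t}-V^*_{R_{t-1}}\in[0,\bar\tau]$. Since $1+\gamma\bar\tau=\bar\tau$, both $D_t$ and $r_t+\gamma pD_t$ lie in $[0,\bar\tau]$ at all ages.

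Let $\mu_{t,h}$ be the distribution of the $h$th state--action pair under $\nu$, $p$ and $\pi_t$. Applying Hoeffding's lemma and unrolling gives
\[
(1-\gamma)\,\nu D_t\le I_t+\gamma^H+\frac{k\bar\tau}{4\kappa},\qquad
I_t=\sum_{h=1}^H(1-\gamma)\gamma^{h-1}\langle\mu_{t,h},r_t\rangle.
\]
Under a stationary policy, the state at time $t$ is within total variation distance $\gamma^{t-1}$ of stationarity. The return of that policy is therefore at most $(1-\gamma)\nu V^*_{R_T}+\bar\tau$. By \eqref{eq:Wbound}, this is at most
\[
\sum_{t=1}^TI_t+T\gamma^H+\frac{Tk\bar\tau}{4\kappa}+k\kappa\Lambda^{m-1}+\bar\tau.
\]

At time $t>H$, the age equals $h\le H$ with probability $(1-\gamma)\gamma^{h-1}$. In that case, the agent's state--action pair has distribution $\mu_{t-h+1,h}$. From $\pi_u$ to $\pi_{u+1}$, the log-odds of the actions change by at most $\bar\tau/\kappa$, so their probabilities change by at most $\bar\tau/(4\kappa)$. Hence $\mu_{t-h+1,h}$ and $\mu_{t,h}$ are within total variation distance $H^2\bar\tau/(4\kappa)$. The agent's expected reward at time $t$ is thus at least $I_t-H^2\bar\tau/(4\kappa)$.

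Using $I_t\le1$ for $t\le H$, and $k\le H^2$, we obtain
\begin{align*}
L_\aL(T)&\le\bar\tau+H+T\gamma^H+\frac{TH^2\bar\tau}{2\kappa}+k\kappa\Lambda^{m-1}\\
&=\bar\tau+H+T\gamma^H+\frac32H\sqrt{k\bar\tau T\Lambda^{m-1}}.
\end{align*}
The choice of $m$ gives $\gamma^H\le T^{-\alpha}$ and $\Lambda^{m-1}\le T^{2\alpha\tau\ln(3k)/k}=T^{1-2\alpha}$. Both $H$ and $\bar\tau$ are at most $k+\tau\ln T$, and the bound follows.

\paragraph{Part (b).}
Let $n=\lfloor\log_2T\rfloor$, $N=2^n$ and $H=n\ell$. We modify the construction of Appendix~\ref{app:lower} so that every word has its own context. A state records a sequence $x_1,w_1,\dots,x_i$ and the part of $w_i$ played so far. The context $x_i$ is drawn uniformly from $\{1,\dots,X\}$ when word $i$ begins, where $X=\lceil2nqT\gamma^{-H}\rceil$.

Each state $v$ at which a word begins has an independent uniform key $\sigma_v$. The label bit $b_i$ indicates whether $w_i$ matches this key. The states reached after $n$ words are the leaves, and they are absorbing under $p$. Let $r_t$ be one at the leaves with label at least $t$, and zero elsewhere.

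For $H<t<N$, any agent is at a leaf at time $t$ with probability $\gamma^H$. The stationary policy that matches every key then earns one. Fix such a time $t$ and let $j=t-1$. Condition on any restart times for which the agent is at a leaf at time $t$. Restarts are independent of everything else, so the budget still applies. We show that the agent's label is at most $j$ with probability at least $\gamma^H/2$. The expected regret is then at least
\[
\tfrac12(N-1-H)\,\gamma^{2H}\ge\tfrac12\cdot\tfrac T4\cdot T^{-2\ell/(\tau\ln2)}\ge\tfrac18\,T^{1-3\ell/\tau},
\]
since the agent earns nothing at the other times.

On the leaves, a linear combination $r$ of $r_1,\dots,r_j$ has the form $f(\min\{b,j\})$. At a state that is $h$ steps from the leaves, $V^*_r$ equals $\gamma^h/(1-\gamma)$ times the maximum of $f(\min\{b,j\})$ over the reachable labels $b$. From the start of a word, a policy that knows the keys can reach every extension of the partial label with certainty under $p$. Consequently, $\sigma_v$ affects the answers only at states that extend $v$, including $v$ itself.

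Let $F_i$ be the event that the agent's partial label $b_1\cdots b_i$ is at most $j_1\cdots j_i$. Let $v$ be the state at which the agent begins word $i$. Since $x_i$ is new and uniform, the probability that a state extending $v$ has been queried before is at most $qT/X$. Condition on a history in $F_{i-1}$ in which this has not happened, and on all keys other than $\sigma_v$. Then $\sigma_v$ is still uniform. The event $F_i$ can fail only if $b_1\cdots b_{i-1}=j_1\cdots j_{i-1}$, $j_i=0$ and $w_i=\sigma_v$. Assume that the first two conditions hold.

Mask the key $\sigma_v$, so that it never matches. Call a state exposed if it extends $v$ by the first $\ell-1$ bits of $\sigma_v$. From a state that extends $v$ and has word $i$ incomplete, masking removes only labels above $j$, while $j$ stays reachable. So the optimal values of these states, including $v$, do not change. Unexposed states with word $i$ complete keep their labels. It follows that masking changes the answers only at exposed states, and that the masked instance is consistent with the history.

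During the $\ell$ steps of word $i$, the masked run makes at most $\ell q$ queries in expectation and is independent of $\sigma_v$. The true run agrees with it until an exposed state is queried. Hence the true run matches the key with probability at most
\[
(\ell q+1)\,2^{1-\ell}\le\frac\ell{2\tau}\le\frac12.
\]
Therefore $\bP(F_i)\ge\big(1-\frac\ell{2\tau}\big)\bP(F_{i-1})-qT/X$. Since $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, we conclude that
\[
\bP(F_n)\ge e^{-n\ell/\tau}-\frac{nqT}X\ge\frac{\gamma^H}2,
\]
as required. \qed

\end{document}
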